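# How Many Iterations Does Matching Quantiles Estimation Need?

Claude

*Autonomous unpublished manuscript*

Matching quantiles estimation (MQE) is computed by alternating sorting with least squares. We study the worst-case number of iterations for $n$ observations, $p$ regressors and a design of full rank, when the whole distribution is matched and the algorithm runs in exact arithmetic from the ordinary least squares (OLS) estimate. For fixed $p\ge2$ this number is of exact order $n^{2p-2}$, and the order is attained with an equally spaced target sample. For large $n$ and all $2\le p<n/2$ it lies between $n^{(p-1)/7}$ and $9n^{2p-2}$, so it can exceed every exponential function of $n$. In the datasets that we construct, stopping early is costly: the matching error stays large during the long run and then falls by an arbitrarily large factor. We also give a normal model with $p=1$ in which the algorithm for matching the lower quantiles cycles with probability tending to one.

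KEY WORDS: Alternating minimization; Iteration complexity; Lower bound; Sample quantile; Shuffled regression.

## 1. INTRODUCTION

A bank that backtests counterparty credit risk needs a small portfolio whose distribution resembles that of a much larger one. Sgouropoulos, Yao, and Yastremiz (2015) choose the portfolio weights by matching quantiles. Their algorithm sorts the fitted values, pairs them with the sorted target values, refits by least squares, and repeats. Their Theorem 1 states that the resulting errors converge, but gives no rate. In their simulations the average number of iterations is at most 53, with up to 200 regressors. It is natural to ask whether the theorem can be strengthened to guarantee such behavior.

We show that it cannot. Counting the possible orderings of the fitted values, as in Cover (1967), bounds the number of iterations by $O(n^{2p-2})$. This count makes almost no use of the algorithm, yet we prove that its order is exact for every fixed $p\ge2$. A second construction forces more than $\lfloor(p-3)/6\rfloor!$ iterations whenever $p\ge9$ and $n>2p$. In both constructions the algorithm does reach a good match, but only after the long run.

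The same algorithm is the hard EM method for shuffled linear regression (Abid and Zou 2018). It is also an instance of the iterated linear optimization of Felzenszwalb, Klivans, and Paul (2021), who note finite termination on polytopes. Global minimization of the criterion is NP-hard (Hsu, Shi, and Sun 2017; Pananjady, Wainwright, and Courtade 2018), but this does not bound the running time of a local method. We know of no earlier lower bound on the worst-case number of iterations of this algorithm.

The closest results concern other alternating methods. For the iterative closest point method with $d$ translation parameters, Ezra, Sharir, and Efrat (2008) gave the upper bound $O(n^{2d})$ for fixed $d$, and Arthur and Vassilvitskii (2009) gave the lower bound $\Omega(n/d)^{d+1}$. These two exponents agree only for $d=1$. Vattani (2011) proved a $2^{\Omega(n)}$ lower bound for $k$-means. Our first construction borrows two ideas from Arthur and Vassilvitskii: sliding one arithmetic progression along another, and using a new dimension to reset the earlier ones. Counters built from symmetric weights of very different sizes are familiar from threshold networks (Goles and Olivos 1981). Our contribution is to obtain the full factor $n^2$ from each additional regressor, and a factorial number of steps in high dimension.

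Section 2 describes the algorithm and proves the upper bound. Section 3 presents the lower bounds, and Section 4 treats the matching of a part of a distribution. The two constructions are given in the appendices.

## 2. THE ALGORITHM AND AN UPPER BOUND

Let $\mathcal Y=(Y_1,\dots,Y_n)'$, and let $\mathcal X$ be an $n\times p$ matrix of rank $p$ with rows $X_i'$. An *arrangement* of a vector is any vector obtained by permuting its entries. Put $\mathcal Y^{(0)}=\mathcal Y$, and repeat the following for $k=0,1,\dots$.

Step 1. Compute $\beta^{(k)}=(\mathcal X'\mathcal X)^{-1}\mathcal X'\mathcal Y^{(k)}$ and $R_k=n^{-1}\|\mathcal Y^{(k)}-\mathcal X\beta^{(k)}\|^2$.

Step 2. Let $\mathcal Y^{(k+1)}$ be the arrangement of $\mathcal Y$ ordered in the same way as $\mathcal X\beta^{(k)}$, with ties broken by index.

This is the MQE algorithm with the OLS initial value. By the Pythagorean theorem and the rearrangement inequality,

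$$
nR_{k+1}+\|\mathcal X(\beta^{(k+1)}-\beta^{(k)})\|^2=\|\mathcal Y^{(k+1)}-\mathcal X\beta^{(k)}\|^2\le nR_k .
$$

Let $K$ be the first $k$ with $\beta^{(k+1)}=\beta^{(k)}$. Then

$$
R_0>R_1>\cdots>R_K=R_{K+1}=\cdots. \tag{2.1}
$$

Denote by $K(n,p)$ the maximum of $K$ over all datasets. The following bound is the standard count of orderings, with ties included.

**Proposition 1.** $K(n,p)\le\min(n!,\ 9n^{2p-2})$.

*Proof.* By (2.1), $\mathcal Y^{(1)},\dots,\mathcal Y^{(K)}$ are distinct. Each is determined by the signs, in $\{-,0,+\}$, of the $H=\binom n2$ linear forms $(X_i-X_j)'\beta$ at the preceding iterate.

Let $f(H,p)$ be the largest number of sign vectors of $H$ forms on $\mathbb R^p$. Adding a nonzero form splits only those sign classes that meet its kernel, each into at most three parts. Thus $f(H,p)\le f(H-1,p)+2f(H-1,p-1)$, while $f(0,p)=1$ and $f(H,1)\le3$. Induction gives

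$$
f(H,p)\le3\sum_{i<p}2^i\binom Hi\le 3\sum_{i<p}\frac{n^{2i}}{i!}\le9n^{2p-2}.\qquad\square
$$

## 3. LOWER BOUNDS

### 3.1 Reduction to Sorting Systems

We say that a vector $z$ *follows* a vector $u$ if $z_i>z_j$ implies $u_i>u_j$. In that case, ordering the entries of $z$ according to $u$ returns $z$, however ties are broken.

A *sorting system* of size $m$ and dimension $d$ consists of $y,c\in\mathbb R^m$ and an $m\times d$ matrix $V$. A *run of length $T$* is a sequence $z_0,\dots,z_T$ of arrangements of $y$ with two properties.

(R1) For $k<T$, $z_{k+1}$ follows the score vector $c+VV'z_k$.

(R2) For some unit vector $v$ and some number $\tau$, we have $v'V'z_k<\tau<v'V'z_T$ for all $k<T$.

A system can be padded without changing the length of its run. We may append zero columns to $V$. We may add a constant to all entries of $y$, adjusting $c$ and $\tau$. We may also append a coordinate whose $y$-value is at most $\min_i y_i$, giving it a zero row of $V$ and a sufficiently negative entry of $c$.

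The next lemma turns a run into a dataset, and uses the end of the run to trigger a large improvement in the match.

**Lemma 1.** Suppose that a sorting system of size $m$ and dimension $d$ has a run of length $T$. Let $r$ be a positive multiple of 4, and let

$$
\max(0,y_1,\dots,y_m)<a_1<\cdots<a_r<b_1<\cdots<b_{d-1},
$$

where the $a_i$ are equally spaced with mean $\bar a$. Put $\sigma^2=\sum_i(a_i-\bar a)^2$, $n=m+r+d-1$ and $p=d+1$. For every $\zeta>0$ there is an $n\times p$ design of full rank such that, with $\mathcal Y=(z_0,a,b)$,

$$
nR_T>\|y\|^2+\sigma^2-\zeta,\qquad nR_{T+2}<\|y\|^2+\zeta .
$$

*Proof.* We first construct two vectors $w,o\in\mathbb R^r$. For odd $i<r/2$ put

$$
w_i=(\bar a-a_{i+1})/\sigma,\qquad w_{i+1}=(a_i-\bar a)/\sigma,
$$

and for all $i\le r/2$ put $w_{r+1-i}=-w_i$. Then $\bar a\mathbf 1+\sigma w$ is an arrangement of $a$, and

$$
\|w\|=1,\qquad w'\mathbf 1=w'a=0,\qquad w_1>w_2,\qquad w_1+w_r=0 .
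$$

Let $o=La+\mu(e_1+e_r)$, where the $e_i$ are the coordinate vectors and $\mu=L(a_2-a_1)-(w_1-w_2)\tau$. Then $w'o=0$.

Write $x_k=v'V'z_k$. The second entry of $o+x_kw$ minus the first equals $(w_1-w_2)(\tau-x_k)$. All its other consecutive differences tend to infinity with $L$. By (R2) we can therefore fix $L$ so that $o+x_kw$ is strictly increasing for $k<T$, and $o+x_Tw$ is strictly increasing once its first two entries are interchanged.

Extend $w$ and $o$ by zeros to $\mathbb R^{r+d-1}$. Let $\mathcal C$ be the $d$-dimensional subspace of vectors whose first $r$ entries are equal, and let $f=(\bar a\mathbf 1,b)\in\mathcal C$. Note that $w\perp\mathcal C$. Choose a matrix $Q$ whose $d$ columns form an orthonormal basis of $\operatorname{span}(w)\oplus(\mathcal C\cap f^\perp)$, with $Qv=w$. Define

$$
\mathcal X=\begin{pmatrix}\varepsilon^2(c+VQ'o)&\varepsilon V\\ f+\varepsilon o&Q\end{pmatrix}.
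$$

This matrix has full column rank at $\varepsilon=0$, so the least squares coefficients are smooth in $\varepsilon$ near 0. All expansions below are as $\varepsilon\downarrow0$, and are uniform over the finitely many arrangements.

Regress $(z,a,b)$ on $\mathcal X$, where $z$ is an arrangement of $y$, and write the coefficients as $(\beta_1,\gamma)\in\mathbb R\times\mathbb R^d$. Since $(a,b)-f$ is orthogonal to $\mathcal C$ and to $w$, we have $\beta_1=1+O(\varepsilon)$ and $\gamma=O(\varepsilon)$. The normal equations for the last $d$ columns then give

$$
\gamma=\varepsilon(V'z-Q'o)+O(\varepsilon^2).
$$

Now $Qx-(v'x)w\in\mathcal C$ for every $x\in\mathbb R^d$, and $v'Q'o=w'o=0$. Hence the three blocks of fitted values are

$$
\begin{aligned}
&\varepsilon^2(c+VV'z)+O(\varepsilon^3),\\
&\{\bar a+O(\varepsilon)\}\mathbf 1+\varepsilon\{o+(v'V'z)w\}+O(\varepsilon^2),\\
&b+O(\varepsilon).
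\end{aligned}
$$

For small $\varepsilon$ the blocks are separated, because $0<\bar a<b_i$ for all $i$. By (R1) and the choice of $L$, it follows that $\mathcal Y^{(k)}=(z_k,a,b)$ for $k\le T$. In particular $nR_T\to\|y\|^2+\sigma^2$.

Next, $\mathcal Y^{(T+1)}=(z^*,a^*,b)$, where $z^*$ is some arrangement of $y$ and $a^*$ is $a$ with its first two entries interchanged. The number $\theta=w'a^*=(w_1-w_2)(a_2-a_1)$ is positive, and is at most $\sigma$ by the Cauchy–Schwarz inequality. The fitted values now tend to $(0,\ \bar a\mathbf 1+\theta w,\ b)$, whose middle entries are distinct and lie in $[a_1,a_r]$. Therefore

$$
\mathcal Y^{(T+2)}=(z^{**},\ \bar a\mathbf 1+\sigma w,\ b)
$$

for some arrangement $z^{**}$ of $y$. Its last two blocks equal $f+\sigma Qv$ and are fitted exactly in the limit. Thus $nR_{T+2}\to\|y\|^2$. $\square$

### 3.2 Main Results

**Theorem 1.** Let $p\ge2$, $0<\eta\le1/4$ and $n\ge10(p-1)/\eta$. There is a dataset whose target values are $1/n,2/n,\dots,1$ in some order, for which $R_K<\eta^3$ but

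$$
R_k>\frac{(1-\eta)^3}{12}\qquad\text{for all}\quad k\le3^p\left\lfloor\frac{\eta n}{10(p-1)}\right\rfloor^{2p-2}.
$$

In particular, $K$ exceeds this bound on $k$.

The variance of this target sample is less than $1/12$. For small $\eta$, therefore, the algorithm spends the whole run with a match scarcely better than that of a constant, and then finds a nearly perfect one.

When $p$ is proportional to $n$, the bound of Theorem 1 is at most exponential in $n$. Unequally spaced targets allow more.

**Theorem 2.** Let $p\ge9$, $n>2p$ and $0<\eta<1$. There is a dataset for which $R_K<\eta$ but $R_k>1$ for all $k\le\lfloor(p-3)/6\rfloor!$. In particular, $K>\lfloor(p-3)/6\rfloor!$.

Theorems 1 and 2 are proved in Appendices I and II.

**Corollary 1.** As $n\to\infty$, the following hold.

(i) For fixed $p\ge2$, $K(n,p)\asymp n^{2p-2}$.

(ii) If $p\ge2$ and $\log p=o(\log n)$, then $\log K(n,p)\sim(2p-2)\log n$.

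(iii) For all sufficiently large $n$ and all $2\le p<n/2$,

$$
n^{(p-1)/7}\le K(n,p)\le9n^{2p-2}.
$$

*Proof.* The upper bounds follow from Proposition 1. Theorem 1 with $\eta=1/4$ gives (i) and (ii). It also gives $\log K(n,p)\ge\{2/13-o(1)\}(p-1)\log n$ uniformly for $p\le n^{12/13}$. For larger $p$, Theorem 2 and Stirling's formula give $\log K(n,p)\ge\{1/6-o(1)\}p\log p$, which implies the same inequality. Finally, $2/13>1/7$. $\square$

**Remark 1.**

(i) Sgouropoulos et al. (2015) stop when $|R_k-R_{k-1}|$ falls below a tolerance. On our datasets this rule, like any other stopping rule, either waits for the stated number of iterations or returns the poor match.

(ii) The proof of Lemma 1 uses finitely many strict inequalities. The bounds on $R_k$ in both theorems therefore hold on an open set of datasets, so ties in the data play no essential part. For the same reason they survive a sufficiently small LASSO penalty. Multiplying $\mathcal X$ by a large constant extends this to any given penalty level.

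(iii) These are worst-case results, obtained with finely tuned designs. They make no claim about typical random samples. When $p$ grows as a power of $n$, we determine $\log K(n,p)$ only up to a constant factor.

## 4. MATCHING A PART OF THE DISTRIBUTION

To match the quantiles below a level $\alpha\in(0,1)$, each regression uses only the lowest $\lfloor n\alpha\rfloor$ sorted pairs, and $R_k$ becomes their mean squared residual. Sgouropoulos et al. (2015, Remark 2(ii)) note that their convergence theorem does not cover this variant, and report convergence in experiments with $p$ small relative to $n$. An elementary example, in which the target is far from every attainable distribution, shows that small $p$ is not sufficient.

Let $\tau_\alpha<0$ and $v_\alpha$ be the mean and variance of a standard normal variable conditioned to lie below its $\alpha$th quantile.

**Proposition 2.** Let $p=1$, and let $\{X_j\}$ and $\{Y_j\}$ be random samples from $N(\mu,1)$ and $N(\nu,1)$, where $0<\mu<-\tau_\alpha$ and $\nu$ is a sufficiently large constant. There is $\delta>0$ such that, with probability tending to one, for every nonzero initial value the signs of $\beta^{(k)}$ alternate and $|R_{k+1}-R_k|>\delta$ for all $k\ge1$.

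*Proof.* An iteration depends only on the sign $s$ of the current coefficient. The new coefficient is $s$ times the slope, through the origin, of the lowest order statistics of $\{Y_j\}$ on those of $\{sX_j\}$.

Put $A=\nu+\tau_\alpha$ and $m_s=s\mu+\tau_\alpha<0$. Empirical quantile functions of a law with finite variance converge almost surely in $L_2(0,1)$ (Bickel and Freedman 1981, Section 8). Hence the slope and the mean squared residual converge to

$$
\frac{v_\alpha+Am_s}{v_\alpha+m_s^2}\qquad\text{and}\qquad\frac{v_\alpha(A-m_s)^2}{v_\alpha+m_s^2}.
$$

For large $A$ the first limit is negative for both signs. The second takes different values for the two signs when $A$ is large, since $m_{1}^2\ne m_{-1}^2$. $\square$

## APPENDIX I: PROOF OF THEOREM 1

We build a counter with $d$ digits. Each digit records how many crossings have occurred between $q$ moving points and $q$ fixed points. It thus takes $q^2+1$ values while using one dimension.

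**Lemma A.1.** Let $d\ge1$ and let $q$ be a positive multiple of 3. There is a sorting system of dimension $d$, with $y=(1,2,\dots,2qd)$, that has a run of length at least $3(q^2/3)^d$.

*Proof.* Put $M=q^2$ and $\kappa=4(M+2)^2$. Let $g$ be the function on the integers with period 3 and

$$
g(0)=0,\qquad g(1)=1,\qquad g(2)=-M-1 .
$$

Write $\Delta_i=g(i)-g(i-1)$, so that $|\Delta_i|\le M+2$.

*The states.* Divide the coordinates into levels $j=1,\dots,d$. Each level has $q$ *movers* $i=1,\dots,q$ and $q$ *markers* $l=0,\dots,q-1$. For $s\in\{0,\dots,M\}^d$, define the arrangement $z(s)$ as follows. Level $j$ receives the values $2q(j-1)+1,\dots,2qj$, ordered in the same way as the numbers $s_j-i+1/2$ for the movers and $ql$ for the markers. Thus the movers are in decreasing order, and mover $i$ lies above marker $l$ exactly when $i+ql\le s_j$.

Give each marker a zero row of $V$. Give mover $i$ of level $j$ the row

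$$
\kappa^{j/2}e_j'+\kappa^{(j-1)/2}\Delta_ie_{j-1}',\qquad\text{where } e_0=0 .
$$

Up to a constant independent of $s$, the value of this mover in $z(s)$ is $\#\{l:i+ql\le s_j\}$. The numbers $i+ql$ run through $1,\dots,M$ once each, and $\Delta_{i+ql}=\Delta_i$. Consequently

$$
\{V'z(s)\}_j=\kappa^{j/2}t_j+\text{constant},\qquad t_j=s_j+g(s_{j+1}), \tag{A.1}
$$

where $s_{d+1}=0$. Put $t_0=0$, and note that $|t_j|\le M+1$.

*The update.* By (A.1) we can choose $c$ so that, for every $s$, the scores on level $j$ are $jL+\kappa^jU$. Here $U=ql$ for marker $l$, while for mover $i$

$$
U=\begin{cases}
t_j-i+1+(t_{j-1}-M+\tfrac12)/\kappa,& j\ge2\text{ and }i\equiv1\pmod 3,\\
t_j-i+\tfrac32+\Delta_it_{j-1}/\kappa,&\text{otherwise.}
\end{cases}
$$

Take $L$ so large that the levels are always separated. The terms divided by $\kappa$ are less than $1/4$ in absolute value, so the scores of the movers strictly decrease in $i$. No mover ties with a marker.

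In the second case above, mover $i$ scores more than marker $l$ exactly when $i+ql\le t_j+1$. In the first case it does so exactly when either $i+ql\le t_j$, or $i+ql=t_j+1$ and $t_{j-1}\ge M$. Hence $z(s^+)$ follows the score vector of $z(s)$, where

$$
s_j^+=\min\{M,\max(0,t_j+\chi_j)\}. \tag{A.2}
$$

Here $\chi_j=0$ if $j\ge2$, $3\mid t_j$ and $t_{j-1}<M$, and $\chi_j=1$ otherwise.

*The trajectory.* Start from $s=0$. Call a time at which $s_j$ becomes $M$ a *tick* of level $j$. We claim that, up to the first tick $T$ of level $d$, the only changes are these:

(a) $s_1$ increases by one at every step while it is below $M$;

(b) for $j\ge2$, $s_j$ increases by one at each of the three steps after a tick of level $j-1$;

(c) for $j<d$, $s_j$ returns to 0 at the third step after each of its own ticks.

In this schedule the ticks of level $j$ are $P_j=(M+3)(M/3)^{j-1}\ge12$ steps apart, and the first occurs no earlier than time $P_j-3$. For $j\ge2$, a reset of level $j$ comes six steps after a tick of level $j-1$, so (b) and (c) never conflict. Moreover $s_{j+1}\equiv1$ or $2\pmod3$ exactly one or two steps, respectively, after a tick of level $j$.

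We check that the schedule obeys (A.2), with all congruences modulo 3.

- If $s_{j+1}\equiv1$, then $s_j=M$ and $t_j=M+1$, so $s_j^+=M$.
- If $s_{j+1}\equiv2$, then $s_j=M$ and $t_j=-1$, so $s_j^+=0$.
- If $s_{j+1}\equiv0$ and $s_j=M$, then $t_j=M$, so $s_j^+=M$.
- If $s_{j+1}\equiv0$ and $s_j<M$, then $t_j=s_j$. When $j=1$ or $s_j\not\equiv0$, we get $s_j^+=s_j+1$. Otherwise $t_{j-1}=s_{j-1}$, which equals $M$ exactly when the present time is a tick of level $j-1$. In that event $s_j$ increases by one, and in any other it is unchanged.

This proves the claim. Thus $T\ge P_d-3\ge3(M/3)^d$. Since $s_d<M$ before time $T$, (A.1) gives (R2) with $v=e_d$. $\square$

*Proof of Theorem 1.* Put $d=p-1$, $\ell=\lfloor\eta n/(10d)\rfloor\ge1$ and $q=3\ell$. Choose $m\in\{2qd,\dots,2qd+3\}$ so that $r=n-m-d+1$ is divisible by 4. Then $m+d\le10\ell d\le\eta n$, and hence $r\ge(1-\eta)n+1$.

After padding, Lemma A.1 gives a system with $y=(1,\dots,m)$ and a run of length $T\ge3^p\ell^{2d}$. Apply Lemma 1 with $(a,b)=(m+1,\dots,n)$. We have

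$$
\sigma^2=\frac{r(r^2-1)}{12}>\frac{(1-\eta)^3n^3}{12},\qquad\|y\|^2<\eta^3n^3 .
$$

Take $\zeta$ small and divide $\mathcal Y$ by $n$. The bounds on $R_k$ and $R_K$ follow from (2.1). Finally $K>T$, because $\eta^3<(1-\eta)^3/12$ for $\eta\le1/4$. $\square$

## APPENDIX II: PROOF OF THEOREM 2

We make the sorting iteration enumerate all orderings of $h$ cells. The largest target value visits the cells in turn. While it rests in one cell, the smaller values carry out the entire enumeration on the remaining cells. The difficulty is that a resting value must leave the other cells undisturbed, and must still respond when the much smaller values have finished.

There are $6h+2$ coordinates, called *sites*. They are the start $S=0$, the goal $G=6h+1$, and the sites of the $h$ *cells*

$$
(A_l,B_l,C_l,D_l,E_l,F_l)=(6l-5,\dots,6l),\qquad l=1,\dots,h .
$$

Let $y$ consist of $1,\xi,\dots,\xi^{3h}$ and $3h+1$ zeros, where $\xi>0$ is sufficiently small. The constants in $O(\cdot)$ below depend only on $h$.

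Put $\rho(x)=36^{x+1}$ and $\gamma=\xi^{3h+1}$. Define a symmetric matrix $W$ by the following entries, all others being zero:

$$
\begin{aligned}
&W(x,x)=\rho(x)\quad\text{for every site }x,\\
&W(x,x+1)=2\rho(x)\quad\text{for }x\in\{A_l,B_l,C_l,E_l\},\\
&W(x,x')=(1+1/x')\rho(x)\quad\text{for }x\in\{S,F_1,\dots,F_h\},\ x'\in\{A_1,\dots,A_h,G\},\ x'>x,\\
&W(D_l,A_l)=W(D_l,B_l)=W(D_l,F_l)=-1,\\
&W(S,B_l)=1,\qquad W(E_l,G)=\gamma,\qquad W(D_l,E_l)=\omega_l .
\end{aligned}
$$

The number $\omega_l$ is defined by

$$
(1-\xi)\omega_l=\rho(D_l)-\xi\rho(E_l)+2\xi^2\rho(C_l)-\gamma\xi^3/2, \tag{A.3}
$$

so that $\omega_l=(1-35\xi)\rho(D_l)+O(\xi^2)$.

For $x\ne x'$ we have $|W(x,x')|/\{\rho(x)\rho(x')\}^{1/2}\le2\cdot6^{-|x-x'|}$, and these bounds sum to less than $4/5$ in each row. Hence $W$ is positive definite. Take $V=W^{1/2}$.

Choose $c$ small and generic, so that for every arrangement $z$ the vector $c+Wz$ has distinct entries and preserves all strict inequalities between the entries of $u=Wz$. Let $z^+$ be the arrangement that follows $c+Wz$. We shall use only strict inequalities between entries of $u$.

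For $0\le e\le h$, say that $z$ *carries the stack* $(l_0,\dots,l_{e-1})$ of distinct cells if, in cell $l_i$ for each $i<e$,

$$
z(D)=\xi^{3i},\quad z(E)=\xi^{3i+1},\quad z(C)=\xi^{3i+2},\quad z(A)=z(B)=z(F)=0 .
$$

Relative to this stack, the sites outside these cells are *free*. The largest value on a free site is $\xi^{3e}$, which we call the *walker*. An arrangement that carries a stack also carries each of its initial segments.

**Lemma A.2.** Suppose that $z$ carries the stack $(l_0,\dots,l_{e-1})$.

(i) If the walker is not at $G$, then $z^+$ carries the same stack. If the walker is at $G$ and $e\ge1$, then $z^+$ carries $(l_0,\dots,l_{e-2})$, and the walker of this shorter stack is at $E_{l_{e-1}}$.

(ii) In one step the walker moves from $A_l$ to $B_l$, from $B_l$ to $C_l$, from $C_l$ to $D_l$, and from $E_l$ to $F_l$. From $S$ or $F_l$ it moves to the first later free site among $A_1,\dots,A_h,G$.

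(iii) If the walker is at $C_l$, then two steps later the arrangement carries $(l_0,\dots,l_{e-1},l)$, and the walker of this longer stack is at $S$.

*Proof.* The only nonzero entry of $W$ that joins $C_l$, $D_l$ or $E_l$ to a site outside cell $l$ is $W(E_l,G)=\gamma$. Therefore

$$
u(x)=\xi^{3i}\{W(x,D_{l_i})+O(\xi)\}\qquad\text{for $x$ in cell }l_i, \tag{A.4}
$$

$$
u(x)=\sum_{x'\text{ free}}W(x,x')z(x')+O(\xi^{3h+1})=O(\xi^{3e})\qquad\text{for free }x. \tag{A.5}
$$

(i) By (A.4) and (A.5), the $3e$ lowest scores belong to the sites $A,B,F$ of the stacked cells. These sites receive zeros again. The $3e$ highest scores belong to the sites $C,D,E$ of cell $l_0$, then those of cell $l_1$, and so on, with $C$ last in each triple.

It remains to compare $D$ with $E$. In cell $l_i$, definition (A.3) gives the exact identity

$$
u(E)-u(D)=\gamma\{z(G)-\xi^{3i+3}/2\}.
$$

Since $z(G)\le\xi^{3e}$, this is positive when $i=e-1$ and the walker is at $G$. It is negative in all other cases. This proves (i).

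(ii) If the walker is at $x$, then (A.5) gives $u(x')=\xi^{3e}\{W(x,x')+O(\xi)\}$ for free $x'$. In each listed case the stated destination is the unique maximizer of $W(x,\cdot)$ over the free sites, by a margin bounded away from zero as $\xi\to0$.

(iii) Here cell $l$ is free, so $e\le h-1$. The only nonzero entries of row $C_l$ are positive and lie, in decreasing order, at $D_l,C_l,B_l$. After one step these sites hold $\xi^{3e},\xi^{3e+1},\xi^{3e+2}$, respectively. By (A.5), the scores of the free sites are then $\xi^{3e}$ times the following.

| Site | Scaled score |
|---|---|
| $D_l$ | $\rho(D_l)+2\xi\rho(C_l)+O(\xi^2)$ |
| $E_l$ | $(1-35\xi)\rho(D_l)+O(\xi^2)$ |
| $C_l$ | $\rho(D_l)/18+O(\xi)$ |
| $S$ | $\xi^2+O(\xi^3)$ |
| any other free site outside cell $l$ | $O(\xi^3)$ |
| $A_l,B_l,F_l$ | $-1+O(\xi)$ |

The rows are in strictly decreasing order. So $D_l,E_l,C_l,S$ receive $\xi^{3e},\dots,\xi^{3e+3}$. The sites $A_l,B_l,F_l$ receive zeros, since $y$ has at least $3e+3$ zeros. The old stack persists by (i). $\square$

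**Lemma A.3.** This sorting system has a run of length at least $h!$.

*Proof.* Put $T_h=1$ and $T_e=1+(h-e)(T_{e+1}+7)$ for $e<h$. We show by downward induction on $e$ that, if an arrangement carries a stack of length $e$ with the walker at $S$, then the walker first reaches $G$ after $T_e$ steps, and the stack is carried throughout.

For $e=h$ the only free sites are $S$ and $G$, and the claim follows from Lemma A.2(i) and (ii).

For $e<h$, the walker moves in one step to $A_l$, where $l$ is the first free cell. Two steps take it to $C_l$. Two more add $l$ to the stack, with the next walker at $S$. By the induction hypothesis, that walker reaches $G$ after $T_{e+1}$ further steps, while the original walker stays at $D_l$. In three more steps the original walker moves to $E_l$, to $F_l$, and to the first site of the next free cell, or to $G$ if none remains. Each of the $h-e$ free cells thus takes $T_{e+1}+7$ steps, which completes the induction.

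Now start with the empty stack and the value 1 at $S$. Then $T_0\ge h!$, and (R1) holds by the definition of $z^+$. We have $z_k(G)\le\xi$ for $k<T_0$ and $z_{T_0}(G)=1$. Hence (R2) holds with $v$ a positive multiple of $V^{-1}e_G$. $\square$

*Proof of Theorem 2.* Take $h=\lfloor(p-3)/6\rfloor$. Pad the system to dimension $d=p-1$ and size $m=n-p-2$, both of which are at least $6h+2$, appending zeros to $y$. Apply Lemma 1 with $r=4$, $a=(L,2L,3L,4L)$, any admissible $b$, and $\zeta=1$. Since $1\le\|y\|^2<2$ and $\sigma^2=5L^2$, it follows from (2.1) that $nR_k>5L^2$ for $k\le h!$, while $nR_K<3$. Choose $L>1$ with $5L^2\eta>3$, and multiply $\mathcal Y$ by $\{n/(5L^2)\}^{1/2}$. $\square$

## REFERENCES

Abid, A., and Zou, J. (2018), "Stochastic EM for Shuffled Linear Regression," arXiv:1804.00681.

Arthur, D., and Vassilvitskii, S. (2009), "Worst-Case and Smoothed Analysis of the ICP Algorithm, With an Application to the k-Means Method," *SIAM Journal on Computing*, 39, 766–782.

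Bickel, P. J., and Freedman, D. A. (1981), "Some Asymptotic Theory for the Bootstrap," *The Annals of Statistics*, 9, 1196–1217.

Cover, T. M. (1967), "The Number of Linearly Inducible Orderings of Points in d-Space," *SIAM Journal on Applied Mathematics*, 15, 434–439.

Ezra, E., Sharir, M., and Efrat, A. (2008), "On the Performance of the ICP Algorithm," *Computational Geometry*, 41, 77–93.

Felzenszwalb, P., Klivans, C., and Paul, A. (2021), "Iterated Linear Optimization," arXiv:2012.02213.

Goles, E., and Olivos, J. (1981), "The Convergence of Symmetric Threshold Automata," *Information and Control*, 51, 98–104.

Hsu, D., Shi, K., and Sun, X. (2017), "Linear Regression Without Correspondence," arXiv:1705.07048.

Pananjady, A., Wainwright, M. J., and Courtade, T. A. (2018), "Linear Regression With Shuffled Data: Statistical and Computational Limits of Permutation Recovery," *IEEE Transactions on Information Theory*, 64, 3286–3300.

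Sgouropoulos, N., Yao, Q., and Yastremiz, C. (2015), "Matching a Distribution by Matching Quantiles Estimation," *Journal of the American Statistical Association*, 110, 742–759.

Vattani, A. (2011), "k-Means Requires Exponentially Many Iterations Even in the Plane," *Discrete & Computational Geometry*, 45, 596–616.
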